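# A Short Proof of the Optimality of the Conditional Median under the Rényi Error Entropy Criterion for Symmetric Unimodal Densities

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Chen, Wang, Zheng and Príncipe showed that the conditional median minimizes the Rényi entropy of the estimation error whenever the conditional densities are symmetric (rotation invariant in the multivariate case) and unimodal. Their proof uses decreasing rearrangements, Hölder's inequality and a smoothing procedure. We give a short, self-contained proof that uses none of these. Each conditional density is truncated at its own height, and the key step is that an average of minima cannot exceed the minimum of the averages. The proof covers every dimension and every order $\alpha>0$, $\alpha\ne1$, and does not require the information potentials to be finite.**

**Key Words:** Minimum error entropy (MEE); Rényi entropy; information potential; mixture; truncation.

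## I. INTRODUCTION

Suppose that a random vector $X\in\mathbb R^n$ is to be estimated from an observation $Y\in\mathbb R^m$. Let $F$ be the distribution of $Y$, and let $p(x|y)$ be a jointly measurable conditional probability density function (PDF) of $X$. An estimator is a Borel function $g:\mathbb R^m\to\mathbb R^n$, and its error $X-g(Y)$ has the PDF

$$p^g(x)=\int_{\mathbb R^m}p(x+g(y)\,|\,y)\,dF(y). \tag{1}$$

Thus $g$ determines where each component of a mixture is placed, but has no effect on its shape.

The minimum error entropy (MEE) criterion, studied by Weidemann and Stear [11], ranks estimators by the entropy of (1). An explicit optimum is known when $p(x|y)$ is *conditionally symmetric and unimodal* (CSUM). This means that for every $y$ there is a center $\mu(y)$ such that $p(x+\mu(y)|y)$ is a non-increasing function of $\|x\|_2$. The center is then the element-wise conditional median. For Shannon entropy, Otáhal [7] proved that $\mu$ is optimal when the mixture is finite, and Chen and Geman [2] treated arbitrary mixtures.

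In information theoretic learning [8], the usual cost is the Rényi entropy [9] of order $\alpha>0$, $\alpha\neq1$:

$$H_\alpha(X-g(Y))=\frac{\log V_\alpha(X-g(Y))}{1-\alpha},\qquad V_\alpha(X-g(Y))=\int_{\mathbb R^n}\big(p^g(x)\big)^\alpha dx. \tag{2}$$

The quantity $V_\alpha$ is the *information potential*. Chen, Wang, Zheng and Príncipe [1] proved that, under the CSUM condition, $\mu$ is optimal for this cost too. Their proof is written for $n=1$. It takes two lemmas on rearrangements from [2], derives a third by Hölder's inequality, and iterates an integral inequality when $\alpha>1$. An approximation argument then removes auxiliary assumptions of continuity and boundedness.

Shorter proofs can be assembled from general rearrangement theory. Wang and Madiman [10] give two methods for the Rényi entropy of convolutions, one by duality and one by majorization in the sense of Hardy, Littlewood and Pólya [3]. Both can be adapted to (1). Like the proof in [1], however, both start from a rearrangement inequality, which compares the mass of an arbitrary set with that of a centered ball of the same volume. Table 1 sets these arguments beside the present one.

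| Argument | Use of the CSUM condition | Remaining steps |
|---|---|---|
| Proof in [1] | Rearrangement lemmas of [2] | Hölder's inequality, iteration, smoothing, passage to the limit |
| Methods of [10], adapted to mixtures | Hardy–Littlewood rearrangement inequality | Duality with rearranged test functions, or the theorem that majorization orders convex integrals |
| This paper | A minimum commutes with an average | A concavity observation and an elementary integral |

Table 1. Ingredients of the proofs.

Is a rearrangement inequality needed at all? We show that it is not. It suffices to know that the centered conditional densities agree on which of any two points has the larger density, and that translation preserves integrals.

The devices we use have classical sources. Splitting one threshold into a threshold for each summand is how comonotonic sums are shown to be largest in convex order; see Meilijson and Nádas [5] and Kaas et al. [4]. Checking a piecewise linear bound only at its corners, and recovering a convex function from truncations, are standard in majorization theory; for the latter, see [6, Theorem 2.1]. Our contribution is to combine these devices into a direct proof of the theorem of [1]. No result from the cited works is assumed.

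## II. MAIN THEOREM AND THE PROOF

We state the result for the information potential, which is allowed to take the value $+\infty$.

*Theorem 1:* Let $n\ge1$, and let $p(x|y)$ be CSUM with conditional median $\mu(y)$. Then every Borel function $g:\mathbb R^m\to\mathbb R^n$ satisfies

$$\begin{cases}V_\alpha(X-\mu(Y))\le V_\alpha(X-g(Y)) & \text{if } 0<\alpha<1,\\[2pt] V_\alpha(X-\mu(Y))\ge V_\alpha(X-g(Y)) & \text{if } \alpha>1.\end{cases} \tag{3}$$

*Remark:* By (2), both cases say that $H_\alpha(X-\mu(Y))\le H_\alpha(X-g(Y))$. This is Theorem 1 of [1] with its two finiteness assumptions removed.

*Proof of the Theorem:* Put $q_y(x)=p(x+\mu(y)|y)$ and $s(y)=g(y)-\mu(y)$, so that

$$p^\mu(x)=\int q_y(x)\,dF(y),\qquad p^g(x)=\int q_y(x+s(y))\,dF(y).$$

The mass left after truncating the error PDF at height $t$ is

$$M_g(t)=\int_{\mathbb R^n}\min\{p^g(x),t\}\,dx. \tag{4}$$

We first show that the choice $g=\mu$ minimizes it.

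*Proposition 1:* Under the assumptions of Theorem 1, $M_\mu(t)\le M_g(t)$ for all $t\ge0$.

*Proof of the Proposition:*

(1) *Heights attained by $p^\mu$.* If $t=p^\mu(z)$ for some $z\in\mathbb R^n$, then

$$\begin{aligned}
M_\mu(t)&\overset{(A)}{=}\iint\min\{q_y(x),\,q_y(z)\}\,dF(y)\,dx\\
&\overset{(B)}{=}\iint\min\{q_y(x+s(y)),\,q_y(z)\}\,dF(y)\,dx\\
&\overset{(C)}{\le}\int\min\{p^g(x),\,p^\mu(z)\}\,dx=M_g(t).
\end{aligned} \tag{5}$$

Here (A) holds because the same term attains the minimum for every $y$: it is $q_y(x)$ if $\|x\|_2\ge\|z\|_2$, and $q_y(z)$ otherwise. For (B), integrate first in $x$ by Tonelli's theorem, and translate. Step (C) says that an average of minima is at most the minimum of the averages.

(2) *All heights.* Let $D=M_g-M_\mu$. Since $p^g$ and $p^\mu$ are PDFs, dominated convergence shows that $D$ is continuous on $[0,\infty]$, with $D(0)=D(\infty)=0$. Suppose that $D$ is negative somewhere, and let $(a,b)$, with $b\le\infty$, be a maximal interval on which $D<0$. Then $D(a)=D(b)=0$.

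By (5), $p^\mu$ takes no value in $(a,b)$. So for each $x$, the function $t\mapsto\min\{p^\mu(x),t\}$ is affine on $(a,b)$, while $t\mapsto\min\{p^g(x),t\}$ is concave. Hence $D$ is concave on $(a,b)$. But a concave function that tends to zero at both ends of an interval is non-negative on it, which is a contradiction.

Q.E.D. (Proposition 1)

It remains to integrate over the height. For $0\le u<\infty$, splitting the integrals at $t=u$ gives

$$u^\alpha=\begin{cases}\displaystyle\alpha(1-\alpha)\int_0^\infty\min\{u,t\}\,t^{\alpha-2}\,dt & \text{if }0<\alpha<1,\\[10pt] \displaystyle\alpha(\alpha-1)\int_0^\infty\big(u-\min\{u,t\}\big)\,t^{\alpha-2}\,dt & \text{if }\alpha>1.\end{cases} \tag{6}$$

Set $u=p^g(x)$ and integrate in $x$. The integrands are non-negative, so Tonelli's theorem yields

$$V_\alpha(X-g(Y))=\begin{cases}\displaystyle\alpha(1-\alpha)\int_0^\infty M_g(t)\,t^{\alpha-2}\,dt & \text{if }0<\alpha<1,\\[10pt] \displaystyle\alpha(\alpha-1)\int_0^\infty\big(1-M_g(t)\big)\,t^{\alpha-2}\,dt & \text{if }\alpha>1.\end{cases} \tag{7}$$

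This holds for every estimator, including $\mu$, so (3) follows from Proposition 1.

Q.E.D. (Theorem 1)

*Remark (Shannon entropy):* Proposition 1 also gives the conclusion of Chen and Geman [2] when both entropies are finite. In place of (6), use

$$-u\log u=\int_0^\infty\big(\min\{u,t\}-u\min\{1,t\}\big)\,\frac{dt}{t}.$$

For fixed $u$ the integrand does not change sign. Fubini's theorem therefore applies whenever $\int|p^g\log p^g|\,dx<\infty$, and gives

$$-\int p^g\log p^g\,dx=\int_0^\infty\big(M_g(t)-\min\{1,t\}\big)\,\frac{dt}{t}.$$

By Proposition 1, the right side is smallest at $g=\mu$.

*Remark (role of the hypothesis):* The CSUM condition was used only in step (A). Hence (3) holds for any Borel centering $\mu$ with the following property: for each pair $x,z$, either $q_y(x)\le q_y(z)$ for all $y$, or $q_y(x)\ge q_y(z)$ for all $y$. For example, the $q_y$ may be non-increasing functions of any one fixed norm. They may also be non-increasing densities on $[0,\infty)$, in which case $\mu(y)$ is a conditional mode rather than the median.

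## III. CONCLUSION

For CSUM conditional densities, the optimality of the conditional median under Rényi error entropy comes down to the three-line computation (5). A truncated component has the same mass wherever it is placed. The mixture of the truncated components always lies below the truncated mixture, and the two coincide when the centers are aligned. Concavity extends this comparison to all heights, and integration over the height gives the theorem in every dimension and for every order $\alpha>0$, $\alpha\ne1$.

## REFERENCES

[1] B. Chen, G. Wang, N. Zheng, J. C. Príncipe, An extended result on the optimal estimation under minimum error entropy criterion, arXiv:1401.6294, 2014 (the version discussed here). Journal version: *Entropy*, vol. 16, no. 4, pp. 2223–2233, 2014.

[2] T.-L. Chen, S. Geman, On the minimum entropy of a mixture of unimodal and symmetric distributions, *IEEE Transactions on Information Theory*, vol. 54, no. 7, pp. 3166–3174, 2008.

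[3] G. H. Hardy, J. E. Littlewood, G. Pólya, *Inequalities*, Cambridge University Press, 1934.

[4] R. Kaas, J. Dhaene, D. Vyncke, M. J. Goovaerts, M. Denuit, A simple geometric proof that comonotonic risks have the convex-largest sum, *ASTIN Bulletin*, vol. 32, 2002.

[5] I. Meilijson, A. Nádas, Convex majorization with an application to the length of critical paths, *Journal of Applied Probability*, vol. 16, no. 3, pp. 671–677, 1979.

[6] J. Melbourne, C. Roberto, Transport-majorization to analytic and geometric inequalities, arXiv:2110.03641, 2021.

[7] A. Otáhal, Minimum entropy of error estimate for multi-dimensional parameter and finite-state-space observations, *Kybernetika*, vol. 31, no. 4, pp. 331–335, 1995.

[8] J. C. Príncipe, *Information Theoretic Learning: Renyi's Entropy and Kernel Perspectives*, Springer, 2010.

[9] A. Rényi, On measures of entropy and information, *Proceedings of the Fourth Berkeley Symposium on Mathematical Statistics and Probability*, vol. 1, pp. 547–561, 1961.

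[10] L. Wang, M. Madiman, Beyond the entropy power inequality, via rearrangements, *IEEE Transactions on Information Theory*, vol. 60, no. 9, pp. 5116–5137, 2014; arXiv:1307.6018.

[11] H. L. Weidemann, E. B. Stear, Entropy analysis of estimating systems, *IEEE Transactions on Information Theory*, vol. 16, no. 3, pp. 264–270, 1970.
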